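# Markov models of poverty that do not depend on the class thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

The dynamic poverty indexes of D'Amico, De Blasis and Regnault (2020) assume that an agent's income class is a Markov chain, with classes cut at conventional thresholds. We ask which income processes satisfy this assumption wherever the thresholds are placed. For continuous income laws converging to a continuous, strictly increasing limit, and for irreducible time-homogeneous class chains, we give the complete list. It consists of max–min processes, possibly modified in either tail through a unimodal function, and of the time reversals of the stationary ones. For a Markov income process it suffices to check classifications with at most five classes, and four classes do not suffice. For the non-reversed processes we obtain explicit formulas for the indexes and joint confidence sets for the Sen index at several dates. The published point estimates for Italy violate the resulting restrictions.

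## 1. Introduction

Markov chains on income classes are a standard description of mobility and poverty. D'Amico and Regnault (2018) used them to define dynamic versions of the Headcount ratio, the income-gap ratio, the Gini index among the poor and the Sen index. D'Amico, De Blasis and Regnault (2020), hereafter DDR, studied confidence sets for these indexes. Their model has three classes, separated by an official poverty line and by a second threshold set at 60% of it. They regard the addition of further classes as straightforward.

Another analyst could choose 50%, another poverty line, or ten classes. The Markov assumption has long been questioned (Shorrocks, 1976), and discretising a Markov income process generally destroys it (Bulli, 2001). This raises a question: *for which income processes would all these analysts be right at the same time?*

The closest results belong to the theory of lumping. Burke and Rosenblatt (1958) showed that every function of a stationary finite chain is Markov only when the chain either stays put or redraws its state from the stationary law. Thresholds, however, generate only monotone functions. For one given partition there are two classical sufficient conditions, strong lumping (Kemeny and Snell, 1960) and exact lumping (Rogers and Pitman, 1981), and a general criterion (Gurvits and Ledoux, 2005). Crane, Gutiérrez, Russell and Wildon (2024) survey this theory and characterise the random walks on a finite group that lump to the cosets of a given subgroup. Arnold and Hallett (1989) did let a threshold vary. Within a family of stationary minification processes, and under a regularity condition, they showed that the Pareto processes are those whose two-class processes are Markov at every level. We know of no classification for all ordered partitions.

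This paper provides one, for income processes with continuous laws and a continuous, strictly increasing limit law. First, we find all such processes whose class processes are all irreducible homogeneous chains. The expected examples combine the extremal processes of Dwass (1964) in both directions, in the spirit of a job ladder (Burdett and Mortensen, 1998). There is also an infinite-dimensional family that needs strong lumping at some thresholds and exact lumping at others. Second, we show that five classes detect the whole structure and that four do not. Three suffice when the initial law is nowhere proportional to the long-run law. Finally, we draw the consequences for the indexes.

Section 2 gives the model and the results, Section 3 examines the Italian estimates, and Section 4 concludes. The Appendix contains the proofs.

## 2. The stochastic model and threshold-free poverty dynamics

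Let $Y(t)>0$, $t\ge0$, be the income of an agent. We identify processes with their finite-dimensional laws, and we do not assume that $Y$ is Markov. The standing assumption is:

**B:** every $Y(t)$ has a continuous law, and $Y(t)$ converges in law as $t\to\infty$ to a distribution function $\Pi$ that is continuous and strictly increasing on $[0,\infty)$, with $\Pi(0)=0$.

We work with the long-run rank $X(t)=\Pi(Y(t))\in(0,1)$. Its distribution function $F_t$ is continuous and $F_t(x)\to x$. A finite set $T\subset(0,1)$ of thresholds cuts $(0,1)$ into $|T|+1$ cells, closed on the right except for the last. Let $C^T(t)$ be the cell containing $X(t)$.

**Definition 1.** The process has property $\mathbf M_k$ if $C^T$ is an irreducible time-homogeneous continuous-time Markov chain whenever $1\le |T|\le k-1$. It has property $\mathbf M_\infty$ if this holds for every $k$.

Thus $\mathbf M_3$ asks that assumption A3 of DDR hold for every choice of one or two thresholds. We do not impose their A4, under which income is redrawn within its class at every instant. With A4, the indicator of a threshold that splits a class is not continuous in probability, so even $\mathbf M_2$ fails.

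Let $V_T\subset L^2(0,1)$ be the functions that are constant on cells, and let $\xi_x=1_{(0,x]}$. If $C^T$ is a chain as in Definition 1, its invariant law is given by the cell lengths. Its generator $L_T$ acts on $V_T$ and satisfies
$$\langle f,e^{tL_T}g\rangle=\lim_{s\to\infty}\mathbb E\,f(X(s))g(X(s+t)).\tag{1}$$
Under $\mathbf M_3$ we can therefore define, independently of $T\supset\{x,y\}$,
$$\Gamma(x,y)=-\langle \xi_x,L_T\xi_y\rangle,\qquad K(x,y)=x\wedge y-xy,\qquad \lambda(x)=\frac{\Gamma(x,x)}{K(x,x)}.$$
We set $\Gamma=0$ on the boundary of $[0,1]^2$. For $x\le y$, $\Gamma(x,y)$ is the long-run flow from $(0,x]$ to $(y,1)$. For $x\geq y$, it is the flow from $(x,1)$ to $(0,y]$. The *kernel* $\Gamma$ determines all the generators: the rate from a cell $I=(x,x']$ to another cell $J=(y,y']$ is $-\Delta_{I,J}\Gamma/|I|$, where
$$\Delta_{I,J}\Gamma=\Gamma(x',y')-\Gamma(x,y')-\Gamma(x',y)+\Gamma(x,y).$$

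The following auxiliary result is essentially known from the lumping literature cited above. We prove it in the form needed here.

**Lemma 2.** Consider an irreducible chain on the cells of $T$, with invariant law the cell lengths, kernel $\Gamma$ and initial distribution function $F_0$. Let $y\in T$ have neighbours $x<y<z$ in $T\cup\{0,1\}$, and put $T'=T\setminus\{y\}$. Removing $y$ gives a homogeneous Markov chain if and only if at least one of the following holds:

- **(S)** $\Gamma(\cdot,w)$ is affine on $\{x,y,z\}$ for every $w\in T'$;
- **(E)** $\Gamma(w,\cdot)$ is affine on $\{x,y,z\}$ for every $w\in T'$, and so is $F_0$.

The merged chain then has the restriction of $\Gamma$ as its kernel.

Below, *unimodal* means nondecreasing up to some point and nonincreasing after it.

**Definition 3.** A quadruple $(\lambda,h_1,h_2,F_0)$ is *admissible* if, for some $0\le p\le q\le1$:

1. $\lambda:(0,1)\to(0,\infty)$ is such that $a(x)=x\lambda(x)$ is nondecreasing and $b(x)=(1-x)\lambda(x)$ is nonincreasing. It equals a constant $\lambda_1$ on $(0,p)$ and a constant $\lambda_2$ on $(q,1)$.
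2. $h_1,h_2:[0,1]\to[0,\infty)$ are unimodal and vanish outside $(0,p)$ and $(q,1)$ respectively. Each $h_i$ is $\lambda_i$-Lipschitz.
3. $F_0$ is a continuous distribution function on $[0,1]$ that is affine on $[0,p]$ and on $[q,1]$.

The kernel of the quadruple is
$$\Gamma(x,y)=K(x,y)\lambda(y)+|x-y|\,\theta(x,y),\qquad 
\theta(x,y)=\begin{cases}h_1(x)\wedge h_1(y),&x\le y,\\ h_2(x)\wedge h_2(y),&x>y.\end{cases}\tag{2}$$

We can now state the main result.

**Proposition 4.**

(i) For each admissible quadruple there is a unique rank process with property $\mathbf M_\infty$, kernel (2) and initial law $F_0$. It is Markov, and its laws are continuous and converge to the uniform law. If $F_0$ is uniform, the process is stationary. Its time reversal, with kernel $\Gamma^{\mathsf T}(x,y)=\Gamma(y,x)$, then also has $\mathbf M_\infty$.

(ii) Assume **B** and $\mathbf M_5$. Then there is a process $\tilde X$ from (i), possibly a stationary time reversal, whose class processes have the same laws as those of $X$ for all $|T|\le4$. If $X$ is Markov, or has $\mathbf M_\infty$, then $X$ and $\tilde X$ have the same law.

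In particular, $\mathbf M_5$ and $\mathbf M_\infty$ are equivalent for a Markov process satisfying **B**.

**Remark 5.** When $h_1=h_2=0$ we call the process *max–min*. From any class above $z$, the agent falls to $z$ or below at rate $a(z)$. From any class below $z$, the agent rises above it at rate $b(z)$. One may think of Poisson setbacks $X\mapsto\min(X,z)$ and Poisson offers $X\mapsto\max(X,z)$. Constant $\lambda$ gives the redrawing mechanism of Burke and Rosenblatt.

The functions $h_i$ produce something different. Take $\lambda\equiv1$, $h_1(x)=\min(x,1-x)$, $h_2=0$ and a uniform start. An agent of rank $x$ falls to a uniformly chosen lower rank at rate $x$. If $x<1/2$, the agent also jumps to the mirror rank $1-x$ at rate $1-2x$. Every ordered classification of this process is Markov. Given two thresholds, the lower can be removed only by (E) and the upper only by (S).

The next result shows that the number five is optimal, and describes when the three classes of DDR are already decisive.

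**Proposition 6.**

(i) There is a stationary Markov jump process with uniform marginal law that has $\mathbf M_4$ but not $\mathbf M_5$.

(ii) Assume **B** and $\mathbf M_3$, and suppose that $F_0$ is affine on no interval. Then all two-class and three-class processes of $X$ have the laws of those of one max–min process. If $X$ is Markov, it is that process.

We turn to the indexes. Consider $N$ independent agents and a poverty line $y_p$. Write $\mathbb H$, $\mathbb I$ and $\mathbb G$ for the Headcount ratio, the income-gap ratio and the Gini index among the poor. The Sen index is $\mathbb S=\mathbb H[\mathbb I+(1-\mathbb I)\mathbb G]$. The subscripts $N$ and $\infty$ denote the finite economy and its limit.

**Proposition 7.** Let the ranks follow the non-reversed process of an admissible quadruple. Then
$$F_t(x)=x+(F_0(x)-x)e^{-\lambda(x)t}.\tag{3}$$
For $\tau\ge0$, the covariance of $\xi_x(X(s))$ and $\xi_y(X(s+\tau))$ is
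$$\sigma_{s,s+\tau}(x,y)=e^{-\lambda(y)\tau}\Big\{F_s(x\wedge y)-F_s(x)F_s(y)-\big(e^{\theta(x,y)\tau}-1\big)|F_s(x)-F_s(y)|\Big\}.\tag{4}$$
Put $D_t=F_t\circ\Pi$. At dates where $H_t=D_t(y_p)>0$,
$$\mathbb H_\infty(t)=H_t,\qquad \mathbb I_\infty(t)=\frac1{y_pH_t}\int_0^{y_p}D_t,\qquad \mathbb S_\infty(t)=\frac1{y_p}\int_0^{y_p}\Big(2D_t-\frac{D_t^2}{H_t}\Big).\tag{5}$$
For finitely many such dates, the variables $\sqrt N(\mathbb S_N(t)-\mathbb S_\infty(t))$ are jointly asymptotically centred normal. Their covariance for $s\le t$ is $\iint\sigma_{s,t}(\Pi(y),\Pi(y'))\,\omega_s(dy)\,\omega_t(dy')$, where $\omega_t$ is the measure on $[0,y_p]$ given by
$$\omega_t(dy)=\frac2{y_p}\Big(1-\frac{D_t(y)}{H_t}\Big)dy+\Big(\frac1{y_p}\int_0^{y_p}\frac{D_t^2}{H_t^2}\Big)\delta_{y_p}(dy).$$

Quantiles of this Gaussian vector give joint confidence sets, in the sense of DDR, for the Sen index at several dates. By (3), the Headcount ratio is monotone in time at every poverty line.

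**Remark 8.** At a single date the limit is classical (Bishop, Formby and Zheng, 1997). With $\varphi=\omega_t([Y(t),y_p])$, its variance is
$$(1-H_t)\,\mathbb S_\infty^2(t)/H_t+H_t\operatorname{Var}(\varphi\mid Y(t)\le y_p).$$
Proposition 5(iv) of DDR retains only the first term. The second is positive here, so we do not use their formula.

## 3. Empirical application

Lemma 2 gives restrictions that can be checked on a fitted three-class model. Let $P$ be its transition matrix over any positive period and $\mu$ its initial law. Under **B** and $\mathbf M_3$, either threshold can be removed, so
$$\Big[P_{13}=P_{23}\ \text{ or }\ \frac{P_{31}}{P_{32}}=\frac{\mu_1}{\mu_2}\Big]\quad\text{and}\quad\Big[P_{21}=P_{31}\ \text{ or }\ \frac{P_{12}}{P_{13}}=\frac{\mu_2}{\mu_3}\Big].$$
In each bracket the first alternative comes from (S). The second comes from (E), which makes both ratios equal to the corresponding ratio of long-run class shares.

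For Italian households in 1998–2012, DDR report
$$\hat P=\begin{pmatrix}0.37&0.38&0.25\\0.11&0.38&0.51\\0.01&0.03&0.96\end{pmatrix},\qquad \hat\mu=(0.050,\,0.068,\,0.882).$$
The first bracket compares $0.25$ with $0.51$, and $0.33$ with $0.74$. The second compares $0.11$ with $0.01$, and $1.52$ with $0.08$. All four equalities fail, by more than rounding can explain.

This is a comparison of point estimates and not a formal test. It shows that no income process satisfying **B** and $\mathbf M_3$ has these parameters. If the fitted model is exact at its two thresholds, it cannot be exact at all others.

## 4. Conclusion

Under assumption **B**, the income processes that are irreducible homogeneous Markov chains under every ordered classification form an explicit family. Up to stationary time reversal, they are described by a rate function, two unimodal tail functions and an initial law. Among Markov processes, five classes are necessary and sufficient to recognise them.

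We have not classified the processes that have only $\mathbf M_3$ or $\mathbf M_4$ when $F_0$ is affine on some interval. Income laws with atoms also remain to be treated.

## Appendix A. Mathematical proofs

### Proof of Lemma 2

Put $\alpha=(z-y)/(z-x)$, $\beta=1-\alpha$ and $\eta=\xi_y-\alpha\xi_x-\beta\xi_z$. The function $\eta$ spans the orthogonal complement of $V_{T'}$ in $V_T$. Let $L$ be the generator and $\rho\in V_T$ the initial density. Then (S) says that $LV_{T'}\subset V_{T'}$, and (E) says that $L^*V_{T'}\subset V_{T'}$ and $\rho\in V_{T'}$.

The finite-dimensional laws of the merged process are given by
$$\langle\rho,\ f_0e^{s_1L}f_1\cdots e^{s_nL}f_n\rangle,\qquad f_i\in V_{T'}.\tag{A.1}$$
Evaluate this from the right under (S), and from the left under (E). In both cases $L$ can be replaced by its compression to $V_{T'}$, and $\rho$ by its projection. The compression is the generator obtained by adding up flows. This proves sufficiency and the statement about the kernel.

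Conversely, suppose that the merged process is a homogeneous chain and that (S) fails. Then $e^{tL}g=g_t+c\eta$ with $g_t\in V_{T'}$ and $c\ne0$, for some $g\in V_{T'}$ and some $t$. By (1), the merged semigroup sends $g$ to $g_t$. Write $C$ for the original chain. For $f\in V_{T'}$ and $r\le s$, compute $\mathbb E f(C(r))g(C(s+t))$ with each of the two Markov properties. Subtraction gives
$$\mathbb E\,f(C(r))\,\eta(C(s))=0.$$
Taking $f=1$ and $s=0$ gives $\rho\in V_{T'}$. Taking $s=r+\tau$ and letting $r\to\infty$ gives $\langle f,e^{\tau L}\eta\rangle=0$. Differentiation at $\tau=0$ yields (E). ∎

### Proof of Proposition 4(i)

Put $W(x,y)=\Gamma(x,y)-K(x,y)\lambda(y)$. The reflection $x\mapsto1-x$ exchanges the roles of $a$ and $b$, and of $h_1$ and $h_2$. We use it to omit symmetric cases. Condition 1 of Definition 3 makes $\lambda$ continuous.

*a) The rates are nonnegative.* For $x\le z$ we have $\Gamma(x,z)=xb(z)+W(x,z)$, with $b(1)=0$. If $I$ lies to the left of $J=(z,z']$, then
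$$-\Delta_{I,J}\Gamma=|I|\,(b(z)-b(z'))-\Delta_{I,J}W.$$
The first term is at least $\lambda_1|I|\,|J\cap(0,p)|$.

For $0<c<\max h_1$, write $\{h_1>c\}=(l,r)$, let $m_c$ be Lebesgue measure on this interval, and set
$$\nu_c=(r-l)\,\delta_l\otimes\delta_r-\delta_l\otimes m_c-m_c\otimes\delta_r.$$
For $x\le z$, the mass $\nu_c((0,x]\times(z,1))$ equals $z-x$ if $l\le x$ and $z<r$, and is zero otherwise. Hence $-\Delta_{I,J}W=\int\nu_c(I\times J)\,dc$.

After integration in $c$, the two negative terms have densities
$$h_1'(x)_+\,1\{h_1(z)>h_1(x)\}\qquad\text{and}\qquad h_1'(z)_-\,1\{h_1(x)>h_1(z)\}.$$
These are carried by disjoint subsets of $(0,p)^2$, and each is at most $\lambda_1$. So all upward rates are nonnegative, and by reflection so are the downward rates. Since $\Gamma$ vanishes on the boundary, we obtain a generator $L_T$ with the cell lengths as an invariant law.

*b) The chains are irreducible.* If $u=\min T\le q$, every other cell leads to the first at rate $a(u)>0$. Otherwise $v=\max T\geq p$, and every other cell leads to the last at rate $b(v)>0$. A finite chain with a positive invariant law and a state accessible from all others is irreducible.

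*c) Every threshold can be removed.* Let $x<y<z$ be as in Lemma 2. For $w\notin(x,z)$, $K(\cdot,w)$ is affine on these points, so (S) for $\Gamma$ is the same as (S) for $W$.

If $z\ge p$ and $x\le q$, then $W(\cdot,w)$ vanishes on $\{x,y,z\}$ for every $w\in T'$. Thus (S) holds.

By reflection it remains to consider $z<p$. On $\{x,y,z\}$ we then have $h_2=0$ and $F_0$ affine, and $\lambda=\lambda_1$ at the nonzero points. Let $m$ be a mode of $h_1$.

- Suppose that $x\le m$ and $h_1(x)\le h_1(z)$. On the three points, $W(w,\cdot)=h_1(w)(\cdot-w)$ for $w\le x$, and $W(w,\cdot)=0$ for $w\ge z$. Thus (E) holds.
- Otherwise $z\ge m$ and $h_1(z)\le h_1(x)$. Then $W(\cdot,w)=h_1(w)(w-\cdot)$ for $w\ge z$, and $W(\cdot,w)=0$ for $w\le x$. Thus (S) holds.

*d) Construction.* By Lemma 2, the chains with generators $L_T$ and initial laws induced by $F_0$ form a consistent family. Kolmogorov's theorem gives indicators $\zeta_x(t)$, almost surely ordered in $x$ for each pair of thresholds, with these class processes.

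The two-class chain at $x$ has rates $a(x)$ and $b(x)$, so $\mathbb E\zeta_x(t)$ is given by (3). This function is continuous in $x$, with limits $0$ and $1$ at the endpoints. Therefore $X(t)=\inf\{x\in\mathbb Q\cap(0,1):\zeta_x(t)=1\}$ lies in $(0,1)$ and satisfies $\zeta_x(t)=1\{X(t)\le x\}$ almost surely. Its laws are continuous and converge to the uniform law. Uniqueness holds because the class processes determine the finite-dimensional laws.

Let $g\in V_T$, and let $T_n\supset T$ increase to a dense set. The conditional expectation of $g(X(s+t))$ given $(C^{T_n}(r))_{r\le s}$ is a function of $X(s)$. By martingale convergence, the same is true given $(X(r))_{r\le s}$. So $X$ is Markov.

If $F_0$ is uniform, all the class chains are stationary. Their reversals have generators $L_T^*$, which correspond to $\Gamma^{\mathsf T}$. ∎

### Proof of Proposition 4(ii)

*a) Preliminaries.* The transition matrices of $C^T$ are the conditional laws of $C^T(1+t)$ given $C^T(1)$. They depend continuously on the thresholds because every $F_t$ is continuous. By dominated convergence, so does
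$$(\mathrm{Id}-L_T)^{-1}=\int_0^\infty e^{-t}e^{tL_T}\,dt,$$
as a matrix indexed by the cells. Hence $\lambda$ is continuous and positive, and $\Gamma$ is continuous off the diagonal of $(0,1)^2$. This uses only $\mathbf M_3$.

Write (E₀) for condition (E) without the requirement on $F_0$. Steps b) to e) use continuity and two consequences of $\mathbf M_5$:

- For $2\le|T|\le4$, every removal satisfies (S) or (E₀).
- $\Delta_{I,J}\Gamma\le0$ for disjoint intervals $I,J$.

Both properties are invariant under reflection. They are also invariant under transposition of $\Gamma$, which exchanges (S) and (E₀).

Put $R=\Gamma/K$, so that $R(x,x)=\lambda(x)$. If the removed threshold $y$ is the smallest or largest element of $T$, and $y'$ is its neighbour in $T$, the conditions read
$$\text{(S)}:\ R(y,w)=R(y',w),\qquad\text{(E}_0):\ R(w,y)=R(w,y'),\qquad w\in T'.\tag{A.2}$$
For the middle point of $T=\{x<y<z\}$, condition (S) reads
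$$R(y,x)=\gamma_1\lambda(x)+(1-\gamma_1)R(z,x),\qquad R(y,z)=\gamma_2R(x,z)+(1-\gamma_2)\lambda(z).\tag{A.3}$$
Here $\gamma_1=\alpha(1-x)/(1-y)$ and $\gamma_2=\alpha x/y$, so $0<\gamma_2<\gamma_1<1$. Condition (E₀) is (A.3) with the arguments of $R$ transposed.

*b) There is one direction of time.* Applying (A.2) to $T=\{u,v\}$ gives
$$\lambda(u),\lambda(v)\in\{R(u,v),R(v,u)\}.\tag{A.4}$$
Call the pair *strict* if $\lambda(u)\ne\lambda(v)$. A strict pair is *forward* if $R(u,v)=\lambda(v)$, equivalently if $R(v,u)=\lambda(u)$. Otherwise it is *backward*. Transposition exchanges these two orientations.

We claim that the strict pairs within a triple $x<y<z$ have the same orientation. By transposition we may assume (A.3). Its first equation shows that $\{x,y\}$ and $\{x,z\}$ agree when both are strict. Its second does the same for $\{y,z\}$ and $\{x,z\}$.

The remaining case is $\lambda(x)=\lambda(z)\ne\lambda(y)$. If the orientations differ, we may assume by reflection that $\{x,y\}$ is forward and $\{y,z\}$ is backward. Removing $x$ cannot satisfy (E₀), since that would give $R(y,x)=\lambda(y)$. So (S) holds and $R(x,z)=R(y,z)$. Then (A.3) gives $R(y,z)=\lambda(z)$, a contradiction.

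Any two disjoint strict pairs both meet some third strict pair. Hence all strict pairs have the same orientation. Transposing if necessary, we assume in steps c) to e) that they are all forward.

Define $W=\Gamma-K\lambda(y)$ as before, and $\theta(x,y)=W(x,y)/|x-y|$ for $x\ne y$. By (A.4),
$$W(x,y)\ne0\ \Longrightarrow\ \lambda(x)=\lambda(y)\ \text{ and }\ W(y,x)=0.\tag{A.5}$$

*c) Three thresholds.* Let $0<x<y<z<1$. We first show that (E₀) at $y$ forces $\lambda(x)=\lambda(y)=\lambda(z)$. We use the transposed form of (A.3).

Suppose that $\lambda(x)\ne\lambda(z)$. Then $R(x,y)$ and $R(z,y)$ are two different numbers strictly between $\lambda(x)$ and $\lambda(z)$. At least one of $\{x,y\}$ and $\{y,z\}$ is strict, so $\lambda(y)$ is one of these numbers. Both pairs are then strict, and both numbers equal $\lambda(y)$. This is impossible.

So $\lambda(x)=\lambda(z)$. By (A.4), one of $R(x,z),R(z,x)$ equals this common value, and hence so does one of $R(x,y),R(z,y)$. If $\lambda(y)$ had a different value, both would equal $\lambda(y)$. This proves the assertion.

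Since $W$ vanishes on the diagonal, it follows that
$$\text{(S) at }y\ \Rightarrow\ \theta(x,z)=\theta(y,z),\qquad \text{(E}_0)\text{ at }y\ \Rightarrow\ \theta(x,z)=\theta(x,y).\tag{A.6}$$

We also obtain
$$y<z,\quad \theta(y,z)\ne0\ \Longrightarrow\ \lambda\text{ is constant on }(0,z].\tag{A.7}$$
Indeed, suppose that $x<z$ and $\lambda(x)\ne\lambda(z)$. Then $x\neq y$ and $\theta(x,z)=0$, by (A.5). In the triple formed by $x,y,z$, the middle removal cannot satisfy (E₀), so it satisfies (S). Whichever of $x,y$ is larger, (A.6) gives $\theta(y,z)=\theta(x,z)=0$, a contradiction.

*d) Four thresholds.* Call $(x,z)$, with $x<z$, a *left pair* if $\theta(x,\cdot)$ is constant on $(x,z]$. Call it a *right pair* if $\theta(\cdot,z)$ is constant on $[x,z)$. We claim that every pair is left or right.

If not, put $c=\theta(x,z)$ and choose $y,y'\in(x,z)$ with $\theta(x,y)\ne c$ and $\theta(y',z)\ne c$. By (A.6), $\theta(y,z)=c=\theta(x,y')$, so $y\ne y'$. Let $y_1<y_2$ be these two points in order, and remove $y_1$ from $\{x,y_1,y_2,z\}$.

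Since $\theta(x,y_1)\ne\theta(x,y_2)$, condition (E₀) fails by (A.6). Thus $W(\cdot,z)$ is affine on $\{x,y_1,y_2\}$. This makes $\theta(y_1,z)$ a strict convex combination of $c$ and $\theta(y_2,z)$. Exactly one of $\theta(y_1,z),\theta(y_2,z)$ equals $c$, which is a contradiction.

*e) The shape of $\theta$.* Consider $x<z$. If $\theta$ vanishes there, take $h_1=0$ and $p=0$. Otherwise, (A.7) shows that $\lambda$ has a constant value $\lambda_1$ near $0$, and that $\lambda=\lambda_1$ on $(0,z]$ whenever $\theta(x,z)\ne0$.

Comparison of flows gives $0\le\Gamma(x,z)\le\Gamma(x,x)\wedge\Gamma(z,z)$. Consequently
$$|W(x,z)|\le\lambda_1\min\{x(1-x),\,z(1-z)\}.$$
So $\theta$ extends continuously to $\{0\le x<z\le1\}$, with value zero when $x=0$ or $z=1$. Pairs with $x=0$ are left, and pairs with $z=1$ are right. The sets of left pairs and of right pairs are closed in this domain.

For each $n$, start from $(l,r)=(0,1)$ and make $n$ steps. At a left pair, increase $l$ by $1/n$. At any other pair, which is right by d), decrease $r$ by $1/n$. Interpolate linearly, with each step taking time $1/n$. A subsequence converges uniformly to a continuous path $(l_s,r_s)$, $0\le s\le1$. Along it, $l$ is nondecreasing, $r$ is nonincreasing and $r_s-l_s=1-s$.

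For $s<1$, the pair $(l_s,r_s)$ is both left and right. We prove that it is left, the other assertion being symmetric. This is clear if $l_s=0$. Otherwise, let $s_0\le s$ be the first time at which $l$ reaches $l_s$. The approximating paths increase their first coordinate at times arbitrarily close to $s_0$. Hence $(l_{s_0},r_{s_0})$ is a limit of left pairs, and is left. Since $r_s\le r_{s_0}$, so is $(l_s,r_s)$.

Put $\phi(s)=\theta(l_s,r_s)$. This function is continuous on $[0,1)$ and $\phi(0)=0$. If $\phi(s)\ne0$, then $\lambda=\lambda_1$ on $(0,r_s]$. Nonnegativity of flows then gives
$$\Delta_{I,J}W\le\lambda_1|I|\,|J|\qquad\text{for } I \text{ to the left of } J,\quad I,J\subset(0,r_s].\tag{A.8}$$
For $s<s'<1$, set $I_1=(l_s,l_{s'}]$, $I_2=(l_{s'},r_{s'}]$ and $I_3=(r_{s'},r_s]$. Because $(l_s,r_s)$ is both left and right, direct substitution yields
$$-\Delta_{I_1,I_3}W=\Delta_{I_1,I_2}W=\Delta_{I_2,I_3}W=(\phi(s')-\phi(s))(1-s').\tag{A.9}$$

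Apply (A.8) to the first rectangle. Whenever $\phi(s)\ne0$,
$$\phi(s')-\phi(s)\ge-\lambda_1\frac{(s'-s)^2}{1-s'}.$$
Thus the lower right Dini derivative of $\phi$ is nonnegative on $\{\phi\ne0\}$, and $\phi$ is nondecreasing on each component of this set. Each component begins at a zero of $\phi$. It follows that $\phi$ is nonnegative and nondecreasing on $[0,1)$.

The other two rectangles in (A.9) give
$$0\le\phi(s')-\phi(s)\le\lambda_1\min\{l_{s'}-l_s,\ r_s-r_{s'}\}$$
when $\phi(s)>0$. By continuity and monotonicity, this holds for all $s<s'<1$. Therefore $\phi$ extends continuously to $s=1$, and
$$h_1(l_s)=h_1(r_s)=\phi(s)$$
defines a unimodal $\lambda_1$-Lipschitz function on $[0,1]$ that vanishes at both ends.

Given $x<z$, let $s$ be the last time at which $[x,z]\subset[l_s,r_s]$. Then $s<1$, and $x=l_s$ or $z=r_s$. Hence
$$\theta(x,z)=\phi(s)=h_1(x)\wedge h_1(z).$$
Write $\{h_1>0\}=(p',p)$. By (A.7), $\lambda=\lambda_1$ on $(0,p)$.

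Reflection gives $h_2$, with $\{h_2>0\}=(q,q')$ and $\lambda=\lambda_2$ on $(q,1)$. We take $q=1$ if $h_2=0$. This proves (2).

By (A.5), the sets $\{h_1>0\}$ and $\{h_2>0\}$ are disjoint. So either $p\le q$, or $q<q'\le p'<p$. In the second case $\lambda$ is constant. Transposition then exchanges $h_1$ and $h_2$ and restores the order $p\le q$.

Finally, for $p\le z<z'$, the flow from $(0,z]$ to $(z,z']$ is $z(b(z)-b(z'))\ge0$. On $(0,p)$ we have $b(z)=\lambda_1(1-z)$. By continuity $b$ is nonincreasing, and by reflection $a$ is nondecreasing.

*f) The initial law.* We return to the original kernel and use the full condition (E).

Suppose first that all its strict pairs, if any, are forward. For $p'<y<z<p$, removing $y$ from $\{y,z\}$ does not satisfy (S), since $\theta(y,z)\neq0$. Hence $F_0(y)/y=F_0(z)/z$. For $0<x\le p'$, removing $y$ from $\{x,y,z\}$ does not satisfy (S) either, by (A.6). Hence $F_0$ is affine on that triple. So $F_0$ is affine on $[0,p]$, and likewise on $[q,1]$.

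If $p\le q$, the quadruple is admissible. If $p>q$, the two intervals overlap, so $F_0$ is uniform. By e), $\Gamma^{\mathsf T}$ is then the kernel of an admissible quadruple.

Suppose instead that there is a backward pair. Then $\lambda$ is not constant, and e) applies to $\Gamma^{\mathsf T}$ with $p\le q$. Every point belongs to a strict pair $u<v$, and for that pair both removals violate (S). Thus $F_0$ is affine on $\{0,u,v\}$ and on $\{u,v,1\}$. This forces $F_0(u)=u$ and $F_0(v)=v$, so $F_0$ is uniform.

In every case, $X$ has the kernel and initial law of a process $\tilde X$ from part (i). These determine the law of $C^T$ whenever it is a chain, in particular for $|T|\le4$. Under $\mathbf M_\infty$ they determine the law of $X$. If $X$ is Markov, it suffices to observe that the sets with $|T|\le2$ determine all two-date laws. ∎

### Proof of Proposition 6

*i) Four classes do not suffice.* Let $L_0g=\int_0^1g-g$. For an interval $J=(l,r)$, put $x^*=l+r-x$ and define the bounded operator
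$$Q_Jg(x)=1_J(x)\Big[(x^*-x)_+\big(g(x^*)-g(x)\big)-\int_x^r(g(y)-g(x))\,dy\Big].$$
Adding $Q_J$ to $L_0$ replaces the upward jumps within $J$ by jumps to the mirror point.

With $h_J(x)=\operatorname{dist}(x,J^c)$, integration gives
$$-\langle\xi_x,Q_J\xi_z\rangle=(z-x)_+\,\big(h_J(x)\wedge h_J(z)\big).\tag{A.10}$$
For example, when $x\le z$ lie in $J$, the left side is $c(r-l-c)-(x-l)(r-z)$, where $c=\min(x-l,r-z)$. In particular the uniform law remains invariant.

The stationary jump process generated by $L_0+Q_J$ is the process of Proposition 4(i) with $\lambda\equiv1$, $h_1=h_J$ and $h_2=0$. Indeed, the generators $L_T$ of that process are the compressions of $L_0+Q_J$. They converge strongly to it as $T$ is refined, with uniformly bounded norms, so the expressions (A.1) converge. The case $J=(0,1)$ is the example of Remark 5.

Now consider the stationary jump process generated by
$$L=L_0+Q_{(0,1/2)}+Q_{(1/2,1)}.$$
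If it had $\mathbf M_5$, (A.10) would give $\lambda\equiv1$ and $\theta(1/8,7/8)=0$, whereas $\theta(1/8,1/4)=\theta(3/4,7/8)=1/8$. This contradicts step d) above.

To prove $\mathbf M_4$, let $|T|\le3$. One half of $(0,1)$, say $J$, contains at most one threshold. Let $w$ be that threshold, or any point of $J$ if there is none. Let $J'$ be the other half, and put $L'=L_0+Q_{J'}$.

Let $\mathcal A\subset L^2$ consist of the functions constant on $J\cap(w,1)$, and $\mathcal B$ of those constant on $J\cap(0,w]$. The space $\mathcal B$ is the closed span of the $\xi_x$ with $x\ge w$ or $x\notin J$. The space $\mathcal A$ is the closed span of the $\xi_z$ with $z\le w$ or $z\notin J$. By (A.10),
$$Q_J\mathcal A\subset\mathcal B^\perp\subset\mathcal A.$$
Both $Q_{J'}$ and its adjoint produce functions vanishing on $J$. Hence $L\mathcal A\subset\mathcal A$ and $L'^*\mathcal B\subset\mathcal B$. For $f\in\mathcal B$ and $g\in\mathcal A$, Duhamel's formula gives
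$$\langle f,(e^{tL}-e^{tL'})g\rangle=\int_0^t\langle e^{(t-s)L'^*}f,\ Q_Je^{sL}g\rangle\,ds=0.$$
Both spaces contain $V_T$ and are stable under multiplication by its elements. In (A.1), with $\rho=1$ and $f_i\in V_T$, we may therefore replace $L$ by $L'$ one factor at a time, starting from the left. So $C^T$ has the same law under $L$ as under $L'$, and the latter is an irreducible chain.

*ii) Three classes.* Fix $v$. Removing $u$ from $\{u,v\}$ by (E) requires $(u,F_0(u))$ to lie on a fixed line, one for $u<v$ and one for $u>v$. By hypothesis this fails on a dense set of $u$. There (S) gives $R(u,v)=\lambda(v)$, and continuity extends this equality to every $u$.

Thus $\Gamma(u,v)=K(u,v)\lambda(v)$. Nonnegativity of the three-class flows makes $a$ nondecreasing and $b$ nonincreasing. The quadruple $(\lambda,0,0,F_0)$ is admissible with $p=0$ and $q=1$. The conclusion follows as at the end of the proof of Proposition 4. ∎

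### Proof of Proposition 7

Formula (3) is the marginal law of the two-class chain. For (4), let $L$ be the generator for $T=\{x,y\}$. If $x=y$ or $\theta(x,y)=0$, then $L(\xi_y-y)=-\lambda(y)(\xi_y-y)$, which gives the result.

Suppose that $x<y$ and $\theta=\theta(x,y)>0$. Then $\lambda(x)=\lambda(y)=\lambda_1$ and $\theta(y,x)=0$. Put $\psi=\xi_y-(y/x)\xi_x$. Taking inner products with $1,\xi_x,\xi_y$ verifies that
$$L\xi_x=-\lambda_1(\xi_x-x),\qquad L\xi_y=-\lambda_1(\xi_y-y)+\theta\psi.$$
Hence $L\psi=(\theta-\lambda_1)\psi$, and
$$e^{\tau L}\xi_y=y+e^{-\lambda_1\tau}\big[\xi_y-y+(e^{\theta\tau}-1)\psi\big].$$
By (3), $F_s$ is linear on $[0,p]$. Therefore $\mathbb E\psi(X(s))=0$ and $\mathbb E(\xi_x\psi)(X(s))=-(F_s(y)-F_s(x))$. This proves (4), and reflection covers $x>y$.

For two independent poor incomes $Y,Y'$, we have
$$\mathbb I+(1-\mathbb I)\mathbb G=1-\mathbb E\min(Y,Y')/y_p.$$
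Writing the expectations as integrals of survival functions gives the functionals in (5), both for $D_t$ and for the empirical distribution function. The Glivenko–Cantelli theorem gives the limits.

Since $H_t>0$, the Sen functional is Fréchet differentiable at $D_t$ in the supremum norm, with derivative $d\mapsto\int d\,\mathrm d\omega_t$. The empirical distribution function differs from $D_t$ by $O_{\mathbb P}(N^{-1/2})$ in that norm. Thus
$$\sqrt N(\mathbb S_N(t)-\mathbb S_\infty(t))=\frac1{\sqrt N}\sum_{j=1}^N\int\big(1\{Y_j(t)\le y\}-D_t(y)\big)\,\omega_t(dy)+o_{\mathbb P}(1).$$
The summands are bounded and independent across agents. The multivariate central limit theorem and (4) complete the proof. ∎
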